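\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fG}{\mathcal{G}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\vol}{vol}

\title{Quantum Motif Clustering and the Cost of\\ Unsorted Adjacency Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give tight bounds for quantum clustering by structural (induced) motifs in undirected graphs with $n$ vertices and maximum degree $d$. With unsorted adjacency lists, approximating the motif Laplacian to a small constant relative error takes $\Theta(nd)$ quantum queries, as many as reading the input. We prove this for every fixed connected motif and every choice of anchor nodes, apart from cliques and the three-vertex path anchored at one edge. For motifs of size $s$ it holds for large $d\le n^{1/(s-1)}$, and it holds for all large $d$ if the motif has a cut vertex or two non-adjacent anchor nodes. Finding a nearly optimal two-way clustering is equally hard, in sparse graphs for 2-connected non-clique motifs and in dense graphs for motifs with two non-adjacent anchor nodes. Finally, for the three-vertex path and sorted lists, we approximate the motif Laplacian in quantum time $\tO(n\sqrt d)$, and show that this is optimal up to logarithmic factors.
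\end{abstract}

\section{Introduction}

Communities in a network are sometimes better described by a recurring small pattern, or \emph{motif}, than by single edges. Benson, Gleich and Leskovec~\cite{BGL} turned this observation into a clustering method. One builds a weighted \emph{motif graph}, which records how often two vertices occur as anchor nodes of the same motif instance, and applies spectral clustering to its Laplacian.

Cade, Labib and Niesen~\cite{CLN} gave three quantum algorithms for this method. Each produces the motif Laplacian or a spectral approximation of it, and that step dominates the run-time. The algorithms either assume sorted adjacency lists, or sort them in time $\tO(nd)$, or pay a factor $\sqrt d$ for every adjacency test. Ordinary spectral clustering needs none of this: Apers and de Wolf~\cite{AdW} perform it with $\tO(n\sqrt d)$ queries to unsorted lists. One might therefore hope that motif clustering, too, can be done without reading the whole graph.

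As a small example of what goes wrong, take a group of firms in which nearly every pair trades directly, and let the motif be two firms that deal with each other only through an intermediary. The motif graph then consists of the few pairs that do \emph{not} trade. In a sorted list, a missing partner leaves a gap at a predictable place. In an unsorted list every entry is an ordinary partner, and Grover search has no marked item to look for.

In this paper we show that this obstruction is present for every structural motif with at least four vertices that is not a clique. In the worst case, and in the degree ranges given in Section~\ref{sec:results}, a quantum algorithm needs $\Omega(nd)$ queries to unsorted lists to approximate the motif Laplacian to a small constant error. For the motif of the example we also determine the optimal run-time, which is $\tilde\Theta(nd)$ with unsorted lists and $\tilde\Theta(n\sqrt d)$ with sorted ones.

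The closest earlier lower bounds are of square-root type. Sparsifying a weighted graph with $m$ edges takes $\tilde\Omega(\sqrt{mn})$ queries~\cite{AdW}. Listing triangles, which Jiang and Peng~\cite{JP} use for triangle clustering, takes $n^{3/2-o(1)}$ queries even when there are only $\Theta(n)$ of them~\cite{CMY}. Gilani and Zhou~\cite{GZ} prove superlinear bounds for subgraph detection. The last two results allow adjacency tests, which our $\Omega(nd)$ bounds do not. Our lower bounds use the adversary method of Ambainis~\cite{Amb} with degree-preserving changes to the graph, as D\"urr et al.~\cite{DHHM} did for connectivity. The new ingredients are the hard instances.

\paragraph{Organisation}
Sections~\ref{sec:prelims} and~\ref{sec:mc} fix the model and the problems, and Section~\ref{sec:results} states our results. We treat unsorted lists in Section~\ref{sec:unsorted} and sorted lists in Section~\ref{sec:sorted}.

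\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}
The input $G=(V,E)$ is a simple undirected graph on $V=[n]$ with maximum degree at most $d<n$. We write $N[u]$ for $u$ together with its neighbours, $\bar W$ for $V\setminus W$, and $1_W$ for the indicator vector of $W$. For a symmetric matrix $A$, let $\cut_A(W)=\sum_{u\in W,v\notin W}A_{uv}$. Implied constants may depend on the motif, and $\tO$ hides factors polylogarithmic in $n$.

\subsection{Query and time complexity}
We use the model of~\cite{CLN,AdW}. All degrees are known, and a query, which may be made in superposition, returns the $i$-th entry of the adjacency list of a vertex $v$. The lists are \emph{sorted} if their entries increase, and \emph{unsorted} if no order is promised. The run-time counts queries, elementary gates and QRAM operations.

Algorithms must succeed with probability at least $2/3$ on every input. Our quantum lower bounds only use success probability $3/5$, so by Markov's inequality they also apply to the expected number of queries.

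\section{Motif clustering}\label{sec:mc}

\subsection{Graph motifs}
A \emph{motif} $M$ is a fixed connected graph on $s\ge3$ vertices, at least two of which are marked as \emph{anchor nodes}. As in~\cite{BGL,CLN}, motifs are structural: an \emph{assignment} is an isomorphism from $M$ onto an induced subgraph of $G$. Two assignments give the same \emph{instance} if they have the same image and the same set of anchor images. Every instance arises from the same number of assignments, namely the number of automorphisms of $M$ that preserve the anchor set.

A \emph{co-component} of $M$ is a connected component of its complement. In particular, two non-adjacent vertices lie in the same co-component. A \emph{wedge} is a path on three vertices. It is \emph{end-anchored} if its anchor nodes are the two ends, \emph{edge-anchored} if they are the centre and one end, and \emph{fully anchored} otherwise.

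\subsection{The motif graph}
The motif graph $\fG$ has vertex set $V$, and its weight $\fA_{uv}$ is the number of instances with both $u$ and $v$ as anchor nodes ($u\ne v$). The \emph{strength} of $u$ is $\sum_v\fA_{uv}$, the volume $\vol(W)$ is the total strength of $W$, and $\fL$ is the Laplacian of $\fG$. The conductance and the ratio cut of a partition $(W,\bar W)$ into non-empty sets are
\[
\frac{\cut_\fA(W)}{\vol(W)}+\frac{\cut_\fA(W)}{\vol(\bar W)}
\qquad\text{and}\qquad
\frac{\cut_\fA(W)}{|W|}+\frac{\cut_\fA(W)}{|\bar W|}\,.
\]
With two or three anchor nodes, these are proportional to the motif conductance and motif ratio cut in $G$~\cite{BGL,CLN}.

We consider two tasks. An \emph{$\epsilon$-approximation of $\fL$} is a weighted graph on $V$, given explicitly, whose Laplacian satisfies $(1-\epsilon)\fL\preceq\tilde\fL\preceq(1+\epsilon)\fL$. A \emph{$\kappa$-approximate clustering} is a partition $(W,\bar W)$ whose conductance is at most $\kappa$ times the minimum. Everything below holds equally for ratio cut. In our hard instances for clustering, $\fG$ has no isolated vertices.

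\section{Results}\label{sec:results}

In the statements below, $d_0$ is a constant that depends only on the motif.

\paragraph{Unsorted lists}
Our first result concerns the step that all three algorithms of~\cite{CLN} share.

\begin{theorem}[Approximating the motif Laplacian]\label{thm:lap}
Let $M$ be a motif of size $s$ that is neither a clique nor the edge-anchored wedge. There is an $\epsilon>0$, depending only on $M$, such that computing an $\epsilon$-approximation of $\fL$ from unsorted lists has quantum query complexity $\Theta(nd)$ in the following ranges:
\begin{enumerate}
\item $d_0\le d<n$, if $M$ has a cut vertex or has two anchor nodes in the same co-component;
\item $d_0\le d\le n^{1/(s-1)}$, for all other such $M$.
\end{enumerate}
\end{theorem}

The upper bound comes from reading the graph. The lower bound is not caused by the size of the output, since $\fL$ always has an $\epsilon$-approximation with $\tO(n)$ edges~\cite{SS}. In the following two settings it also applies to algorithms that bypass the Laplacian and output only a partition.

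\begin{theorem}[Two-way clustering]\label{thm:clu}
Suppose that the lists are unsorted.
\begin{enumerate}
\item Let $M$ be 2-connected and not a clique, and let $d_0\le d\le n^{1/(s-1)}$. For every finite $\kappa$, finding a $\kappa$-approximate clustering takes $\Omega(nd)$ quantum queries.
\item Let $M$ have two anchor nodes in the same co-component, and let $d=n-1$. There is a $\kappa>1$, depending only on $M$, such that finding a $\kappa$-approximate clustering takes $\Omega(n^2)$ quantum queries for infinitely many $n$. If all anchor nodes lie in one co-component, this holds for every finite $\kappa$.
\end{enumerate}
\end{theorem}

The third algorithm of~\cite{CLN} takes time $\tO(\sqrt{n^3d^{s-2}})$, not counting $k$-means. For end-anchored or fully anchored wedges in dense graphs this is $\tO(n^2)$, and so with unsorted lists it cannot be improved beyond logarithmic factors.

\paragraph{Sorted lists}
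For the same motifs, sorted lists allow a substantial improvement.

\begin{theorem}[Wedges with sorted lists]\label{thm:wedge}
Let $M$ be a wedge with any choice of anchor nodes, and suppose that the lists are sorted. For every constant $\epsilon\in(0,1)$, a quantum algorithm computes an $\epsilon$-approximation of $\fL$ with $\tO(n)$ edges in time $\tO(n\sqrt d)$. If $\epsilon\le1/7$ and $d_0\le d<n$, computing an $\epsilon$-approximation takes $\Omega(n\sqrt d)$ quantum queries and $\Omega(nd)$ classical queries.
\end{theorem}

Approximate eigenvectors can be extracted from the output in time $\tO(n)$, as in~\cite{CLN,AdW}, after which only $k$-means remains. By comparison, applying quantum sparsification~\cite{AdW,LGJY} directly to the $O(nd^2)$ candidate wedges gives the bound $\tO(nd)$.

\paragraph{Summary}
Table~\ref{tab} collects the bounds for wedges. The upper bound for unsorted lists follows by sorting the lists and applying Theorem~\ref{thm:wedge}. For these motifs, then, unsorted lists cost a factor $\tilde\Theta(\sqrt d)$.

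\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Unsorted lists} & \textbf{Sorted lists}\\ \hline
Quantum run-time in~\cite{CLN} & \multicolumn{2}{c|}{$\tO(\min\{nd^2,\sqrt{n^3d}\})$}\\ \hline
Optimal quantum run-time & $\tilde\Theta(nd)$ & $\tilde\Theta(n\sqrt d)$\\ \hline
Classical query complexity & $\Theta(nd)$ & $\Theta(nd)$\\ \hline
\end{tabular}
\caption{Worst-case cost of approximating $\fL$ to a small constant error, for end-anchored or fully anchored wedges and $d_0\le d<n$.}
\label{tab}
\end{table}

\section{Lower bounds for unsorted lists}\label{sec:unsorted}

We use two families of inputs. In both, a small random change to the graph alters the clusters, although each list entry is affected with probability only $O(1/(nd))$.

\subsection{Preliminaries}

A \emph{configuration} $\omega$ consists of adjacency lists, possibly with extra data that the algorithm cannot see. All configurations in a family have the same degrees. We write $\omega_j$ for the entry at position $j=(v,i)$. The next lemma is the adversary method~\cite{Amb} in the weighted form of Aaronson~\cite{Aar}.

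\begin{lemma}\label{lem:adv}
Let $(\omega,\omega')$ be a random pair of configurations with the same distribution as $(\omega',\omega)$, and put $\theta(\omega,j)=\Pr[\omega'_j\ne\omega_j\mid\omega]$. Suppose that $\theta(\omega,j)\,\theta(\omega',j)\le\delta^2$ for every possible pair and every $j$ with $\omega_j\ne\omega'_j$. Then the outputs of a $T$-query quantum algorithm on $\omega$ and on $\omega'$ have expected total variation distance at most $2\sqrt{\delta T}$.
\end{lemma}

\begin{proof}
Before a given query, let $\alpha_{\omega,j}$ be the norm of the part of the state that queries $j$. The query changes the inner product of the two states by at most
\[
2\sum_{j:\,\omega_j\ne\omega'_j}\alpha_{\omega,j}\alpha_{\omega',j}
\le\delta\sum_{j:\,\omega_j\ne\omega'_j}\left(\frac{\alpha_{\omega,j}^2}{\theta(\omega,j)}+\frac{\alpha_{\omega',j}^2}{\theta(\omega',j)}\right),
\]
which has expectation at most $2\delta$. So the final inner product $z$ satisfies $\mathbb E[1-|z|]\le2\delta T$. The total variation distance is at most $\sqrt{2(1-|z|)}$, and Jensen's inequality finishes the proof.
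\end{proof}

In particular, if $\omega$ and $\omega'$ never have a correct output in common, then $T=\Omega(1/\delta)$.

Throughout this section, when the neighbour set of a vertex changes from $N$ to a set $N'$ of the same size, we overwrite the $i$-th smallest element of $N\setminus N'$ in its list by the $i$-th smallest element of $N'\setminus N$. Undoing the change restores the list, and \emph{an entry changes only if its edge is deleted}. This is where we need the lists to be unsorted.

\subsection{Hiding a bisection in the complement}

Let $H_0$ and $H_1$ be $D$-regular graphs on $h$ vertices each, with $D\ge1$. A \emph{block} is a set of $2h$ vertices, split into \emph{sides} $S_0,S_1$ that carry copies of $H_0,H_1$. We write $H$ for the union of these copies. On the block, $G$ is the complement of $H$. The input consists of $B$ blocks on fixed disjoint vertex sets, plus isolated vertices. A configuration specifies the sides, the copies and the list orders.

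\begin{lemma}\label{lem:bis}
Finding, in every block, a set that differs from one of the sides in at most $h/50$ vertices takes $\Omega(Bh^2/D)$ quantum queries.
\end{lemma}

\begin{proof}
Draw $\omega$ uniformly. Choose a block and vertices $x\in S_0$, $x'\in S_1$ uniformly, and exchange the places of $x$ and $x'$ in $H$ to get $\omega'$. Every configuration has $Bh^2$ such moves, and repeating a move undoes it, so the pair has the symmetry required by Lemma~\ref{lem:adv}. An edge $uv$ of $G$ is deleted only if $u$ is exchanged with an $H$-neighbour of $v$, or $v$ with an $H$-neighbour of $u$. Hence we can take $\delta=2D/(Bh^2)$.

Now pick $y$ uniformly from $\{x,x'\}$ and $z$ uniformly from the rest of the block. Given $\omega$ and the block, each of $y,z$ is uniform on the block. The output on $\omega$ therefore tells correctly whether $y$ and $z$ are on the same side with probability at least $\frac35\cdot0.98>0.58$. By symmetry the same holds for $\omega'$, where the correct answer is the opposite. So the expected total variation distance is at least $0.16$, and $T=\Omega(1/\delta)$.
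\end{proof}

\paragraph{The graph $H_0$}
Let $F$ be the complement of $M$, with vertex set $[s]$, and suppose that $F$ has an edge. We first place $F$ in a vertex-transitive graph by means of a Sidon set, as in~\cite{BS}. Fix a prime $q>2^{s+1}$, and let $\Gamma$ be the Cayley graph of $\mathbb Z_q$ with generators $\pm(2^i-2^j)$ for the edges $ij$ of $F$. The differences $2^i-2^j$ with $i\ne j$ are distinct modulo $q$, so $i\mapsto2^i$ is an induced embedding of $F$.

For some constant $\eta_0>0$ and every large even $\nu$, there is a $q$-regular graph $X$ on $\nu$ vertices, of girth greater than $4s$, in which at least $\eta_0|Z|$ edges leave every set $Z$ of at most $\nu/2$ vertices. Indeed, a random regular graph has the girth property with probability bounded away from zero~\cite{Bol80}, and the expansion property with probability $1-o(1)$~\cite{Bol88}.

The vertices of $H_0$ are the $h=q\nu/2$ edges of $X$. At each vertex of $X$, identify the incident edges with $\mathbb Z_q$ arbitrarily and put a copy of $\Gamma$ on them. These copies are induced, and $H_0$ is regular of constant degree $D$. Since $X$ is locally a tree and $\Gamma$ is vertex-transitive, all rooted balls of radius $s$ in $H_0$ are isomorphic.

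Consequently, for a component $F'$ of $F$ and $a\in F'$, the number of induced embeddings of $F'$ in $H_0$ with $a\mapsto u$ does not depend on $u$. Summing over $u$ shows that it does not depend on $a$ either. We call this positive constant $\rho(F')$.

\begin{lemma}\label{lem:block}
Suppose that two anchor nodes lie in the same co-component, and let $G$ be a single block with $H_1=H_0$. There is a constant $\epsilon_0\in(0,1)$ such that, for large $h$, the smaller part of every $(1+\epsilon_0)$-approximate clustering differs from a side in at most $h/50$ vertices. If all anchor nodes lie in one co-component, the same holds for every finite approximation factor.
\end{lemma}

\begin{proof}
Choose an induced embedding in $H$ of each component of $F$, uniformly and independently, and let $\iota$ be the combined map. Each $\iota(a)$ is uniform on the block. The map $\iota$ is an assignment of $M$ in $G$ exactly when the images of different components are disjoint and non-adjacent in $H$. Even conditioned on $\iota(a)=u$, this fails with probability at most $s^2(D+1)/(2h)$.

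Let $(a,b)$ be a uniformly random ordered pair of distinct anchor nodes, and put $P_{uv}=2h\Pr[\iota(a)=u,\ \iota(b)=v]$. This matrix is symmetric with row sums $1$. After rescaling $\fA$, which does not affect approximation factors, we have $\fA=P-R$, where $0\le R_{uv}\le P_{uv}$ and $R$ has row sums $O(1/h)$.

Let $\beta>0$ be the probability that $a$ and $b$ lie in the same component of $F$. Define $Q$ like $P$, but conditioned on this event. Then $Q$ vanishes between the sides, and $P_{uv}=\beta Q_{uv}+(1-\beta)/(2h)$. For $1\le|W|\le h$, both the conductance and the ratio cut of $(W,\bar W)$ therefore equal
\begin{equation}\label{eq:obj}
1-\beta+\beta\,\frac{2h}{|\bar W|}\cdot\frac{\cut_Q(W)}{|W|}\pm O(1/h).
\end{equation}

We claim that, for a constant $\eta\in(0,1)$,
\begin{equation}\label{eq:exp}
\cut_Q(W)\ge\eta\sum_{i\in\{0,1\}}\min\{|S_i\cap W|,|S_i\setminus W|\}.
\end{equation}
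Fix distinct anchor nodes $a,b$ in a component $F'$. If $u,v$ lie in one copy of $\Gamma$ and $v-u=2^b-2^a$, a translate of $i\mapsto2^i$ shows that $Q_{uv}\ge1/(s^2\rho(F'))$. Since $q$ is prime, these pairs form a cycle through the whole copy. So every copy of $\Gamma$ that $W$ splits contributes $\Omega(1)$ to $\cut_Q(W)$.

Now view $S_i$ as the edge set of $X$. Let $Z_1$ be the set of vertices of $X$ with all their edges in $W$, let $Z_0$ be the set of those with none, and let $Z$ be the rest. By symmetry, assume $|Z_1|\le\nu/2$. Every edge leaving $Z_1$ ends in $Z$, so $\eta_0|Z_1|\le q|Z|$. Hence $|S_i\cap W|\le q(|Z_1|+|Z|)=O(|Z|)$. As $|Z|$ is the number of split copies in $S_i$, this proves~\eqref{eq:exp}.

Put $\epsilon_0=\beta\eta/200$. Taking $W=S_0$ in~\eqref{eq:obj} shows that the optimum is at most $1-\beta+O(1/h)$. For large $h$, the smaller part $W$ of a $(1+\epsilon_0)$-approximate clustering thus has $\beta\cut_Q(W)\le2\epsilon_0|W|$. If $\beta=1$ the optimum is zero, and the same inequality follows for every finite factor. By~\eqref{eq:exp}, $W$ differs from a union of sides in at most $|W|/100$ vertices. Since $1\le|W|\le h$, this union is neither empty nor the whole block.
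\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clu}(2)]
Combine Lemmas~\ref{lem:bis} and~\ref{lem:block} with $B=1$ and $n=2h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lap}(1)]
Choose $h\in[d/4,d/2]$ divisible by $2qD(D+1)$, and let $B=\lfloor n/(2h)\rfloor$. Then $Bh^2=\Omega(nd)$. By Lemma~\ref{lem:bis}, it suffices to recover the sides approximately from $\tilde\fL$. Since $M$ is connected, every instance lies within a block.

Suppose first that two anchor nodes lie in the same co-component. Take $H_1=H_0$ and $\epsilon=\epsilon_0/3$. In each block, minimise the ratio cut by exhaustive search, using $1_W^T\tilde\fL1_W$ in place of $\cut_\fA(W)$. This costs no queries and loses a factor of at most $(1+\epsilon)/(1-\epsilon)\le1+\epsilon_0$, so Lemma~\ref{lem:block} applies.

Otherwise $M$ has a cut vertex $a$. Then $M-a$ is disconnected, so its complement $F'$ is connected. As no two anchor nodes share a co-component, $a$ is isolated in $F$, and the anchor nodes are $a$ and one vertex $b\in F'$. We excluded the edge-anchored wedge, so $F'$ has at least three vertices.

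Let $H_1$ be a disjoint union of copies of $K_{D,D}$ if $F'$ is complete, and of copies of $K_{D+1}$ if it is not. In both cases $H_1$ has no induced copy of $F'$. Write $\rho=\rho(F')$. Every vertex of the block is the image of $a$ in $\rho h-O(1)$ assignments. It is the image of $b$ in $2\rho h-O(1)$ assignments if it lies in $S_0$, and in none if it lies in $S_1$. The strengths on the two sides thus differ by a factor $3\pm O(1/h)$, and for $\epsilon=1/3$ the diagonal of $\tilde\fL$ reveals the sides.
\end{proof}

\subsection{Motifs without a cut vertex}

Now let $M$ be 2-connected and not a clique, and let $d_0\le d\le n^{1/(s-1)}$. Fix two anchor nodes $a,b$ and an ordered pair of non-adjacent vertices of $M$, which we call the \emph{gap}. We will give many vertices $\Theta(d)$ potential instances each, and fill the gap in all of them but one. Extra edges, which lie in no instance, will keep the degrees from revealing which one is left open.

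A cycle of length $\ell\ge2$ in a hypergraph consists of distinct vertices $v_1,\dots,v_\ell$ and distinct hyperedges $e_1,\dots,e_\ell$ with $v_i,v_{i+1}\in e_i$ (indices modulo $\ell$). Call a hypergraph \emph{thin} if it has no cycle of length at most $s$. Vertices that share a hyperedge are neighbours, and distances are measured accordingly.

\paragraph{The hypergraph}
Let $h=\lfloor cd\rfloor$ for a small constant $c>0$, and take $d_0$ large enough that $h\ge64s$. Split $V$ into sets $U,V_0,V_1$ of size at least $n/4$. We use three kinds of hyperedges.
\begin{itemize}
\item For every two consecutive vertices of $V_i$, a \emph{link}: an $s$-subset of $V_i$ carrying a copy of $M$ in which these two vertices play the roles of $a$ and $b$.
\item For every $u\in U$ and $i\in\{0,1\}$, $h$ \emph{options of colour $i$}. Each consists of $u$ and $s-1$ vertices of $V_i$, and carries a copy of $M$ with $u$ in the role of $a$.
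\item \emph{Spare edges}, which have size two.
\end{itemize}

We start each link with its two prescribed vertices and each option with $u$, and then add vertices greedily. Each new vertex is chosen at distance at least $s$ from the current members of its hyperedge, which keeps the hypergraph thin. There are three stages.
\begin{enumerate}
\item Complete the links and one \emph{initial} option per $u$, using vertices that lie in fewer than $8s$ hyperedges. There are at most $sn$ incidences, so this rules out at most $n/8$ vertices.
\item Add the other options, using vertices that lie in fewer than $16sh$ hyperedges. There are at most $2shn$ incidences, so again at most $n/8$ vertices are ruled out.
\item Let every vertex start $2h$ spare edges, with other endpoints chosen so that no vertex is chosen more than $4h$ times. This rules out at most $n/2$ vertices.
\end{enumerate}
Here and below, every vertex has at most $7h$ spare edges, and hence at most $\Delta=17s^2h$ neighbours. Since $d^{s-1}\le n$, we can choose $c$ such that $\Delta\le d$ and
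\begin{equation}\label{eq:ball}
\text{every ball of radius $s-1$ has at most } 2\Delta^{s-1}\le n/(300s) \text{ vertices.}
\end{equation}
The distance condition then rules out fewer than $n/8$ further vertices, so a choice always exists. In the end, every vertex has between $2h$ and $6h$ spare edges.

\paragraph{Configurations}
From now on the links and options are fixed. Suppose we are given a set of spare edges and one \emph{open} option for every $u\in U$. The graph $G$ consists of the spare edges, the copies of $M$ on all links and options, and an edge across the gap of every option that is not open. We call the gap of an open option a \emph{hole}. The initial graph is obtained by opening the initial options and using the spare edges built above.

A configuration is a choice of open options, spare edges and list orders such that the hypergraph is thin, every vertex has the same degree as in the initial graph, and every vertex lies in at most $64s$ holes. The initial graph satisfies these conditions. They force the number of spare edges at a vertex to be within $64s$ of its initial value, and so to lie in $[h,7h]$.

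\begin{lemma}\label{lem:two}
In every configuration, $\fG$ has exactly two components. The $i$-th consists of $V_i$ and the vertices of $U$ whose open option has colour $i$.
\end{lemma}

\begin{proof}
Every edge of $G$ lies in exactly one hyperedge. Suppose that a cycle of $G$ of length at most $s$ is not contained in one hyperedge. Merging consecutive edges from the same hyperedge gives a closed non-backtracking walk of length at most $2s$ in the vertex--hyperedge incidence graph. Such a walk contains a cycle, contradicting thinness.

Any two edges of a 2-connected graph lie on a common cycle, so every copy of $M$ occupies a single hyperedge. An option that is not open induces one edge too many. The induced copies of $M$ are therefore exactly the links and the open options. The links connect each $V_i$, and an open option of colour $i$ attaches its vertex $u$ to $V_i$ only.
\end{proof}

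\begin{lemma}\label{lem:move}
Finding the two components of $\fG$ takes $\Omega(nh)$ quantum queries.
\end{lemma}

\begin{proof}
Choose $u\in U$, with open option $e$, and an option $e'$ of $u$ of the other colour. Let $(x_1,x_2)$ and $(x_1',x_2')$ be the gaps of $e$ and $e'$. For $j=1,2$, choose a spare edge $x_jz_j$ and an oriented spare edge $(t_j,t_j')$. Now close $e$, open $e'$, and for $j=1,2$ replace the spare edges
\[
x_jz_j,\ \ t_jt_j'\qquad\text{by}\qquad x_j't_j',\ \ t_jz_j\,.
\]
This preserves all degrees. We call the choice a \emph{move} if the four deleted spare edges are distinct, the four inserted pairs are distinct new edges, and the result is a configuration. A move is undone by the move that exchanges the roles of $e$ and $e'$, and of $z_j$ and $t_j'$. Hence a uniformly random pair of a configuration and a move from it gives $(\omega,\omega')$ with the symmetry required by Lemma~\ref{lem:adv}. The vertex $u$ changes component, so $\omega$ and $\omega'$ have different correct outputs.

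We first show that every configuration has $\Omega(n^3h^5)$ moves. At most $2|U|/(64s)$ vertices lie in $64s$ holes, and they meet at most $|U|h/2$ options. This leaves at least $|U|h/2$ choices of $(u,e')$ that respect the bound on holes. There are at least $h^2$ choices of $(z_1,z_2)$. Let $Z$ be the set of all $x_j,x_j',z_j$. Choose $t_1,t_1'$ at distance at least $s$ from $Z$, and then $t_2,t_2'$ at distance at least $s$ from $Z\cup\{t_1,t_1'\}$. There are at least $nh$ oriented spare edges. By~\eqref{eq:ball}, each of the two conditions excludes at most $8\cdot14h\cdot n/(300s)\le nh/2$ of them.

For such choices the distinctness conditions are immediate, and it remains to check thinness. A cycle of length at most $s$ in the new hypergraph must use an inserted edge. Each inserted edge has exactly one endpoint $t\in\{t_1,t_1',t_2,t_2'\}$, and $t$ lies on no other inserted edge. Follow the cycle onwards from $t$ until it next enters an inserted edge. This gives a path of at most $s-1$ old, undeleted hyperedges from $t$ to another vertex of $Z\cup\{t_1,t_1',t_2,t_2'\}$. By the distance conditions, the path joins $t_j$ and $t_j'$ for some $j$. Together with the deleted edge $t_jt_j'$ it forms a cycle of length at most $s$ in the old hypergraph, which is impossible.

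Next we count the moves that delete a given edge of $G$. If it is deleted as $x_1'x_2'$, it determines $u$ and $e'$, leaving $O(h^2\cdot(nh)^2)$ choices. If it is deleted as $t_jt_j'$, there are $O(nh\cdot h^2\cdot nh)$ choices. If it is deleted as $x_jz_j$, the bound on holes leaves $O(1)$ choices of $u$, and so $O(h\cdot h\cdot(nh)^2)$ choices in all. Each count is $O(n^2h^4)$. Lemma~\ref{lem:adv} therefore applies with $\delta=O(1/(nh))$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:clu}(1) and~\ref{thm:lap}(2)]
The motifs in both statements are 2-connected and not cliques. By Lemma~\ref{lem:two}, the partition into the two components is the only one of conductance zero, and hence the only $\kappa$-approximate clustering. For $\epsilon<1$ it can also be read off from the kernel of $\tilde\fL$. Now apply Lemma~\ref{lem:move}.
\end{proof}

\section{Wedges with sorted lists}\label{sec:sorted}

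We now prove Theorem~\ref{thm:wedge}. Adjacency can be tested in time $\tO(1)$ by binary search. The number of wedges through an edge $uw$ is $|N[u]\triangle N[w]|$, which takes time $\tO(\sqrt d)$ to estimate, so we can afford estimates for only $\tO(n)$ edges. However, these numbers are Hamming distances, and this allows $\tO(n)$ estimates to provide useful upper bounds for all edges.

\subsection{Preliminaries}

We use the following known results. The algorithms succeed with high probability.

\begin{lemma}[Quantum subroutines]\label{lem:q}\
\begin{enumerate}
\item Given $N$ items of which $t$ are marked, we can find all marked items in time $\tO(\sqrt{N(t+1)})$, and a number in $[t,2t]$ in time $\tO(\sqrt N)$~\cite{BBHT,BHMT}.
\item Given adjacency lists of length at most $d$ with non-negative weights, we can find in time $\tO(n\sqrt d)$ a reweighted subgraph with $\tO(n)$ edges that preserves every cut within a factor $2$~\cite[Theorem 1]{AdW}.
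\item Access to a uniformly random string can be simulated with polylogarithmic overhead in run-time~\cite[Claim 1]{AdW}.
\end{enumerate}
\end{lemma}

\begin{lemma}[Classical subroutines]\label{lem:c}
For a connected graph whose edge lengths or weights lie between $n^{-O(1)}$ and $n^{O(1)}$, each of the following can be done in nearly linear time.
\begin{enumerate}
\item Sample a tree of depth $O(\log n)$, with the vertices as leaves, in which each distance is at least the graph distance, and at most $O(\log n)$ times the graph distance in expectation~\cite{FRT,BGS}.
\item Find $O(\log n)$ vectors $x^i$ such that $\sum_i(x^i_u-x^i_v)^2$ is within a factor $2$ of the effective resistance between $u$ and $v$, for all $u,v$~\cite{SS}.
\end{enumerate}
\end{lemma}

\begin{lemma}[Matrix Bernstein inequality~\cite{Tro}]\label{lem:bern}
Let $X_i$ be independent positive semi-definite $n\times n$ matrices with $\sum_i\mathbb EX_i\preceq2I$, each either deterministic or of norm at most $\mu$. For $0<\xi\le1$, we have $\|\sum_i(X_i-\mathbb EX_i)\|\le\xi$ except with probability $2n\exp(-\xi^2/(5\mu))$.
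\end{lemma}

\subsection{Bounding the number of wedges on every edge}

A \emph{flag} is a pair $(e,v)$ with $e=uw\in E$ and $v\in N[u]\triangle N[w]$. Equivalently, it is an induced wedge together with one of its two edges.

\begin{lemma}\label{lem:over}
Let $E'\subseteq E$ and $Y\subseteq V$ be sets with membership tests of cost $\tO(1)$, and put $f(uw)=|(N[u]\triangle N[w])\cap Y|$. In quantum time $\tO(n\sqrt d)$ we can build, with high probability, a data structure that returns in time $\tO(1)$ an integer $g(e)\ge f(e)$ for each $e\in E'$, where
\[
\sum_{e\in E'}g(e)\le O(\log n)\sum_{e\in E'}f(e).
\]
\end{lemma}

\begin{proof}
Give weight $1$ to $E'$ and weight $0$ to the other edges. Compute a sparsifier $S$ with weights $w_e$ by Lemma~\ref{lem:q}(2). It has the same components as $(V,E')$. For each $e\in S$, compute a length $\ell(e)\in[f(e),2f(e)]$ by counting over the lists of its endpoints. This takes time $\tO(n\sqrt d)$ in total.

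Contract the edges of length zero, and apply Lemma~\ref{lem:c}(1) to each component. Let $g$ be the resulting tree distance. By Markov's inequality, the best of $O(\log n)$ attempts satisfies, with high probability,
\begin{equation}\label{eq:tree}
\sum_{e\in S}w_e\,g(e)\le O(\log n)\sum_{e\in S}w_e\,f(e).
\end{equation}
For $e\in E'$, the value $g(e)$ is at least the $\ell$-length of some path in $S$ between the endpoints of $e$. By the triangle inequality for $f$, this length is at least $f(e)$.

Both $f$ and $g$ are non-negative combinations of cuts. Indeed, $f(e)$ counts the $v\in Y$ for which $e$ leaves $N[v]$, and $g(e)$ sums the lengths of the tree edges that separate the endpoints of $e$. Since $S$ preserves all cuts, each sum in~\eqref{eq:tree} is within a factor $2$ of the corresponding unweighted sum over $E'$. Finally, non-zero values of $g$ are at least $1$, so rounding them up loses at most another factor $2$.
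\end{proof}

\subsection{Approximating the Laplacian}

The Laplacian of the fully anchored wedge is the sum of the Laplacians of the other two wedges, so we may assume that there are two anchor nodes. Then $\fL=\sum_tL_t$, where an instance $t$ with anchor nodes $u,v$ contributes $L_t=(1_u-1_v)(1_u-1_v)^T$.

Following~\cite{LMP,KLMMS}, we add a multiple of the identity and halve it repeatedly. Call $L$ \emph{$\lambda$-good} if it is a non-negative combination of $\tO(n)$ matrices $L_t$, and
\[
-\tfrac\epsilon2(\fL+\lambda I)\preceq L-\fL\preceq\tfrac\epsilon2(\fL+\lambda I).
\]

\begin{lemma}\label{lem:refine}
Let $n^{-2}/2\le\lambda\le4n^3/\epsilon$. From a $2\lambda$-good matrix $L$ we can compute a $\lambda$-good matrix in quantum time $\tO(n\sqrt d)$, with failure probability $O(1/\log^2n)$.
\end{lemma}

\begin{proof}
Put $K=\fL+\lambda I$ and $R(u,v)=(1_u-1_v)^TK^{-1}(1_u-1_v)$. For an instance $t$ with anchor nodes $u,v$, write $R(t)=R(u,v)=\|K^{-1/2}L_tK^{-1/2}\|$. Then $\sum_tR(t)=\operatorname{tr}(K^{-1}\fL)\le n$.

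We have $K/2\preceq L+2\lambda I\preceq3K$. So $R(u,v)$ is within a constant factor of the effective resistance in the graph of $L$ with one extra vertex, joined to all others with weight $2\lambda$. Lemma~\ref{lem:c}(2) therefore gives vectors $x^1,\dots,x^r$, with $r=O(\log n)$, such that for a constant $C$
\[
R(u,v)\le\sum_i(x_u^i-x_v^i)^2\le C\,R(u,v).
\]
The \emph{type} of a pair $u\ne v$ is $(i,j)$, where $i$ is the first index that maximises $|x_u^i-x_v^i|$, and $j$ is the integer with $4\cdot2^j\le|x_u^i-x_v^i|<8\cdot2^j$. Since $R(u,v)$ lies between $n^{-O(1)}$ and $n^{O(1)}$, there are $O(\log^2n)$ types.

\emph{Splitting the instances into classes.}
We form $O(\log^2n)$ classes, each with an edge set $E'$, a vertex set $Y$ and a scale $\sigma$. Every instance is represented by one of its flags in exactly one class, and this flag lies in $E'\times Y$. Membership and representation will be testable in time $\tO(1)$. With $f$ as in Lemma~\ref{lem:over}, each class will satisfy
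\begin{equation}\label{eq:class}
R(t)\le64r\sigma\ \text{ for its instances }t,\qquad\text{and}\qquad\sigma\sum_{e\in E'}f(e)\le2Cn.
\end{equation}

For the edge-anchored wedge, instances are the same as flags. We use one class for each type $(i,j)$, with $E'$ the set of edges of that type, $Y=V$ and $\sigma=4^j$.

For the end-anchored wedge, fix a type $(i,j)$ and give each vertex $v$ the colour $\lfloor x_v^i/2^j\rfloor$ modulo $16$. For each colour $k$ we form a class with $\sigma=4^j$. Its set $Y$ consists of the vertices of colour $k$, and $E'$ consists of the edges whose endpoints both have colours at cyclic distance at least $2$ from $k$. If the ends of a wedge have type $(i,j)$, their colours are at cyclic distance at least $4$. So the colour of the centre is at distance at least $2$ from that of some end $v$; if both ends qualify, take the smaller. We represent the wedge by $(e,v)$, where $e$ is its edge that avoids $v$, in the class given by the colour of $v$.

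In both cases, the first part of~\eqref{eq:class} follows from the definition of type. For the second, note that \emph{every} flag in $E'\times Y$ belongs to an instance whose anchor nodes differ by at least $2^j$ in $x^i$. Such an instance has $R(t)\ge\sigma/C$, and each instance has at most two flags. Now use $\sum_tR(t)\le n$.

\emph{Sampling.}
Let $\Lambda=C'\epsilon^{-2}r\log n$ for a large constant $C'$. For each class, put $p=\min\{1,\Lambda\sigma\}$ and do the following, with all random choices independent.
\begin{enumerate}
\item Build the data structure $g$ of Lemma~\ref{lem:over}.
\item Keep each $e\in E'$ with probability $q_e=\min\{1,p\,g(e)\}$.
\item For each kept edge $e$, keep each instance $t$ of the class that is represented by a flag $(e,v)$ with probability $p/q_e$. If $t$ is kept, add $L_t/p$ to the output.
\end{enumerate}
Here $p/q_e\le1$ because $g(e)$ is a positive integer. Edges with $q_e=0$ represent no instances, so the expected output is $\fL$.

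To bound the error, multiply all matrices by $K^{-1/2}$ on both sides, and put $\mu=64r/\Lambda$. After step 2, the conditional expectation of the output is a sum of independent terms, one for each class and edge. A term is random only if $0<q_e<1$. In that case $q_e=\Lambda\sigma g(e)$, and the term has norm at most $64r\sigma f(e)/q_e\le\mu$. By Lemma~\ref{lem:bern}, with high probability this sum is within $\epsilon/4$ of $K^{-1/2}\fL K^{-1/2}\preceq I$.

Conditioned on such an outcome, the terms of step 3 are independent. Such a term is random only if $p=\Lambda\sigma<1$, and then it has norm at most $\mu$. A second application of Lemma~\ref{lem:bern} bounds the further error by $\epsilon/4$, as required.

\emph{Run-time.}
By~\eqref{eq:class} and Lemma~\ref{lem:over}, the expected numbers of kept edges and kept instances are $\tO(n)$. By Markov's inequality, the actual numbers are $\tO(n)$ except with probability $O(1/\log^2n)$, and otherwise we abort. We fix the random choices using Lemma~\ref{lem:q}(3). Grover search finds the kept edges among the at most $nd$ list entries in time $\tO(n\sqrt d)$. It then finds the $k_e$ kept instances on a kept edge $e$ among the at most $2d$ entries of its endpoints, in time $\tO(\sqrt{d(k_e+1)})$. These times also sum to $\tO(n\sqrt d)$.
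\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:wedge}]
We have $\|\fL\|\le\operatorname{tr}\fL\le2n^3$, so the zero matrix is $(4n^3/\epsilon)$-good. After $O(\log n)$ applications of Lemma~\ref{lem:refine} we obtain a $\lambda$-good matrix $\tilde\fL$ with $\lambda\le n^{-2}$. Since $\fG$ has integer weights, the non-zero eigenvalues of $\fL$ are at least $n^{-2}$. Hence $\fL+\lambda I\preceq2\fL$ on the orthogonal complement of $\ker\fL$. On $\ker\fL$ every $L_t$ vanishes, and so does $\tilde\fL$. Thus $\tilde\fL$ is an $\epsilon$-approximation.
\end{proof}

\subsection{A matching lower bound}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:wedge}]
Let $h=\lfloor d/4\rfloor>8$, and use $B=\lfloor n/(4h)\rfloor$ disjoint pieces with vertex set $[2h]\times\{0,1\}$, ordered lexicographically. Each piece hides a perfect matching between the two halves of $[2h]$. Put $z_{ij}=1$ if $i$ and $j$ are matched, and $z_{ij}=0$ otherwise. For $i\ne j$, join $(i,y)$ to $(j,y\oplus z_{ij})$. The sorted list of $(i,y)$ has one entry for each $j\ne i$, which depends only on $z_{ij}$.

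Call $W_i=\{i\}\times\{0,1\}$ a fibre. Every wedge meets three different fibres. Three fibres induce a six-cycle if two of them are matched, and two disjoint triangles otherwise. A six-cycle adds total motif weight $\gamma$ between any two of its fibres, where $\gamma=2,4,6$ for the end-anchored, edge-anchored and fully anchored wedge respectively. Hence
\[
-1_{W_i}^T\fL1_{W_j}=\begin{cases}\gamma(2h-2)&\text{if }z_{ij}=1,\\ 2\gamma&\text{if }z_{ij}=0,\ i\ne j,\end{cases}
\qquad 1_{W_i}^T\fL1_{W_i}=3\gamma(2h-2).
\]
An $\epsilon$-approximation satisfies $|x^T(\tilde\fL-\fL)y|\le\epsilon\sqrt{x^T\fL x\cdot y^T\fL y}$ for all vectors $x,y$. For $\epsilon\le1/7$, it therefore gives the weights between fibres with error at most $\frac37\gamma(2h-2)<\frac12\gamma(2h-4)$. This determines all matchings.

Draw the matchings uniformly. As a move, pick a piece and exchange the partners of two elements of its first half. There are $m=B\binom h2$ moves, and we choose one uniformly. A bit $z_{ij}=1$ is changed by $h-1$ moves, and a bit $z_{ij}=0$ by at most one. So Lemma~\ref{lem:adv} applies with $\delta=\sqrt{h-1}/m$, and gives $\Omega(Bh^{3/2})=\Omega(n\sqrt d)$ quantum queries.

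If every move flips a Boolean function of the input, then the classical adversary theorem of Aaronson~\cite{Aar} shows that computing this function takes $\Omega(1/\delta')$ randomised queries. Here $\delta'$ is the largest value of $\min\{\theta(\omega,j),\theta(\omega',j)\}$ over possible pairs and positions with $\omega_j\ne\omega_j'$. Our moves flip the product of the signs of the matchings, and $\delta'=1/m$. This gives $\Omega(m)=\Omega(nd)$.
\end{proof}

\section{Conclusion}

We have shown that the $nd$ queries spent on pre-processing in~\cite{CLN} cannot be avoided in the worst case, for the motifs and degrees covered by Theorem~\ref{thm:lap}. With unsorted lists, a quantum advantage for these motifs has to come from the computation between queries. For end-anchored and fully anchored wedges we have determined the quantum run-time of approximating the motif Laplacian, up to logarithmic factors, for both kinds of lists.

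Our $\Omega(nd)$ quantum bounds rest on the difficulty of noticing that an edge is absent. They say nothing about cliques, about the edge-anchored wedge, or about motifs that need not be induced. It would be interesting to know whether the restriction $d\le n^{1/(s-1)}$ can be lifted, and whether two-way clustering takes $\Omega(nd)$ queries in sparse graphs when the motif has a cut vertex.

\begin{thebibliography}{99}\small
\bibitem{Aar} S.~Aaronson. Lower bounds for local search by quantum arguments. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{Amb} A.~Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.} 64, 2002.
\bibitem{AdW} S.~Apers and R.~de Wolf. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. \emph{SIAM J. Comput.} 51, 2022. Numbering as in arXiv:1911.07306.
\bibitem{BS} L.~Babai and V.~T.~S\'os. Sidon sets in groups and induced subgraphs of Cayley graphs. \emph{European J. Combin.} 6, 1985.
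\bibitem{BGL} A.~R.~Benson, D.~F.~Gleich and J.~Leskovec. Higher-order organization of complex networks. \emph{Science} 353, 2016.
\bibitem{BGS} G.~E.~Blelloch, Y.~Gu and Y.~Sun. Efficient construction of probabilistic tree embeddings. \emph{ICALP}, 2017.
\bibitem{Bol80} B.~Bollob\'as. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. \emph{European J. Combin.} 1, 1980.
\bibitem{Bol88} B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European J. Combin.} 9, 1988.
\bibitem{BBHT} M.~Boyer, G.~Brassard, P.~H{\o}yer and A.~Tapp. Tight bounds on quantum searching. \emph{Fortschr. Phys.} 46, 1998.
\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.
\bibitem{CLN} C.~Cade, F.~Labib and I.~Niesen. Quantum motif clustering. \emph{Quantum} 7, 2023. arXiv:2111.13222.
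\bibitem{CMY} Y.~Chen, A.~Mukherjee and M.~Yang. Quantum query lower bounds for triangle-listing and spanners. arXiv:2609.37091, 2026.
\bibitem{DHHM} C.~D\"urr, M.~Heiligman, P.~H{\o}yer and M.~Mhalla. Quantum query complexity of some graph problems. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{FRT} J.~Fakcharoenphol, S.~Rao and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. Syst. Sci.} 69, 2004.
\bibitem{GZ} A.~S.~Gilani and X.~Zhou. Superlinear quantum query lower bounds for subgraph detection. arXiv:2609.40263, 2026.
\bibitem{JP} S.~Jiang and P.~Peng. Quantum algorithms for triangle cut sparsification. \emph{ICML}, 2026. arXiv:2606.06287.
\bibitem{KLMMS} M.~Kapralov, Y.~T.~Lee, C.~Musco, C.~Musco and A.~Sidford. Single pass spectral sparsification in dynamic streams. \emph{SIAM J. Comput.} 46, 2017.
\bibitem{LMP} M.~Li, G.~L.~Miller and R.~Peng. Iterative row sampling. \emph{FOCS}, 2013.
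\bibitem{LGJY} C.~Liu, M.~Gao, Z.~Ji and M.~Ying. Quantum speedup for hypergraph sparsification. \emph{ICML}, 2025.
\bibitem{SS} D.~A.~Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{Tro} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\end{thebibliography}

\end{document}
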